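\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Min-max regret scheduling of weighted unit-time jobs with interval due-dates: an efficient approximation scheme and strong NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scheduling of $n$ unit-time jobs on one machine, where each due-date is known to lie in an interval and the maximum regret of the weighted number of late jobs is to be minimized. Drwal treated the case of equal weights in polynomial time and conjectured that the general case is NP-hard. For arbitrary weights we give an efficient polynomial time approximation scheme. We also prove the conjecture in the strong sense, so there is no fully polynomial scheme unless P=NP. Instances with $k$ distinct weights are solved exactly in time $O(n^{k+3})$, and in time $O(n\log n)$ when $k=1$. The problem is W[1]-hard with respect to $k$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(k/\log k)$.
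\end{abstract}

\end{frontmatter}

\section{Introduction}

We study a single machine that processes jobs of unit length, each of which incurs a fixed penalty, its weight, if it misses its due-date. With known due-dates a greedy algorithm finds the best sequence \cite{cormen}. Often, however, the sequence has to be fixed when only a range is available for each due-date. The min-max regret approach \cite{kouvelis} then asks for a sequence whose cost exceeds the optimum in hindsight by as little as possible in the worst case.

This model was introduced by Drwal \cite{drwal}. His main theorem states that it is solvable in polynomial time when all weights are equal. For arbitrary weights he proposed a mixed-integer program and heuristics, and conjectured that the problem is NP-hard. Weights express that some jobs matter more than others, so it is natural to ask what can be guaranteed in their presence.

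The difficulty is easiest to see in terms of a game between a player, who fixes the schedule, and an adversary, who then picks the due-dates and a competing schedule. To make a job late for the player, the adversary must give it a due-date that precedes its completion, and the adversary is bound by this due-date as well. It may therefore pay the player to process a job early even though it will still be late. We call such a job \emph{sacrificed}. Choosing the sacrificed jobs optimally turns out to be hard. On the other hand, apart from one job, their total weight never exceeds the maximum regret, and this makes accurate approximation possible.

\subsection{Related Work}

Surveys of min-max regret optimization and scheduling are given in \cite{aissi2009,kz2014}. The number of late jobs under a finite list of due-date scenarios is studied in \cite{aissi2011}. For interval due-dates, we are aware of no hardness result or approximation guarantee for the weighted problem of \cite{drwal}.

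When the intervals describe linear \emph{costs}, an optimal solution for the mid-point scenario is a 2-approximation \cite{kz2006}. Approximation schemes need not exist in that setting: the spanning tree problem has none unless P=NP, and the assignment problem admits no ratio below $4/3$ under the Unique Games Conjecture \cite{kz2026}. The mid-point guarantee does not carry over to due-dates. For two jobs with intervals $[1,1]$, $[1,3]$ and weights $1$, $M>1$, the mid-point schedule has maximum regret $M-1$, while the opposite order has maximum regret $1$.

The number $k$ of distinct weights has been used as a parameter for the deterministic problem with arbitrary processing times. That problem is polynomial for fixed $k$ \cite{hermelin} and W[1]-hard with respect to $k$ \cite{heeger}. We find the same behavior for unit-time jobs, where it is caused by the uncertainty alone.

\subsection{Contribution of the Paper}

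As in \cite{drwal}, the problem is denoted by \textsc{i-$d_i$ mmr} $1|p_i=1|\sum w_iU_i$. All our results concern this problem.
\begin{enumerate}[1)]
\item With $k$ distinct weights it is solvable in time $O(n^{k+3})$, and with equal weights in time $O(n\log n)$ (Theorem \ref{thm:exact}). The bound stated in \cite{drwal} for equal weights is $O(n^2)$.
\item With arbitrary weights, a schedule whose maximum regret is at most $1+\eps$ times the optimum can be found in time $2^{O(\eps^{-3}\log^2(1/\eps))}$ times a fixed polynomial in the input length (Theorem \ref{thm:eptas}).
\item The problem is strongly NP-hard, which confirms the conjecture of \cite{drwal} and excludes a fully polynomial scheme unless P=NP. It is W[1]-hard with respect to $k$, and under the Exponential Time Hypothesis (ETH) it cannot be solved in time $f(k)n^{o(k/\log k)}$ for any computable $f$ (Theorem \ref{thm:hard}).
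\end{enumerate}

Section \ref{sec:form} fixes the notation. Sections \ref{sec:exact}, \ref{sec:eptas} and \ref{sec:hard} prove the three results and can be read independently. Section \ref{sec:concl} lists open questions.

\section{Problem Formulation}\label{sec:form}

\subsection{Definition of Nominal Problem}

Let $J=\{1,\ldots,n\}$ be a set of unit-time jobs with positive integer weights $w_j$. A schedule $\pi$ assigns the jobs bijectively to the \emph{slots} $1,\ldots,n$. The slot of job $j$ is its completion time $C_j(\pi)$, abbreviated to $C_j$. Under a due-date vector $d$, the job is \emph{on-time} if $C_j\le d_j$ and \emph{late} otherwise. Let $V(d)$ be the largest total weight of on-time jobs over all schedules. We write $w(S)=\sum_{j\in S}w_j$ and $(x)_+=\max\{x,0\}$, and $[\Phi]\in\{0,1\}$ is the truth value of a statement $\Phi$.

The sets of jobs that can be on-time together form a matroid \cite{cormen}. For $d\in\{0,\ldots,n\}^J$, the deficiency form of Hall's theorem gives the rank of $S\subseteq J$ as
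\begin{equation}\label{eq:rank}
r(S,d)=\min_{0\le t\le n}\bigl(t+|\{j\in S: d_j>t\}|\bigr).
\end{equation}
Time indices such as $t$ are always integers. Let $J_\theta=\{j\in J:w_j\ge\theta\}$. The greedy solution contains a basis of every $J_\theta$, so
\begin{equation}\label{eq:levels}
V(d)=\int_0^\infty r(J_\theta,d)\,\mathrm{d}\theta .
\end{equation}

\subsection{Definition of Uncertain Problem}

The due-date of job $j$ lies in an interval $[a_j,b_j]$ with positive integer ends (written $[d_j^-,d_j^+]$ in \cite{drwal}). A due-date above $n$ is equivalent to $n$, so we assume $b_j\le n$. A \emph{scenario} is a vector $d$ with $a_j\le d_j\le b_j$ for all $j$. The \emph{maximum regret} of $\pi$ is
$$
Z(\pi)=\max_{d}\Bigl(V(d)-\sum_{j\in J}w_j[C_j(\pi)\le d_j]\Bigr),
$$
where $d$ ranges over the scenarios. The expression in parentheses is the weight of the late jobs of $\pi$ minus the least possible weight of late jobs. We seek a schedule attaining $Z^*=\min_\pi Z(\pi)$.

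\subsection{Computation of Maximum Regret}

Let $E(\pi)=\{j:C_j\le a_j\}$ be the set of jobs that are on-time in every scenario, and define the scenario $d^\pi$ by
$$
d_j^\pi=\begin{cases} b_j, & j\in E(\pi),\\ \min\{b_j,C_j-1\}, & j\notin E(\pi).\end{cases}
$$
The following fact is from \cite{drwal}. We include its short proof.

\begin{lemma}\label{lem:regret}
For every schedule $\pi$ we have $Z(\pi)=V(d^\pi)-w(E(\pi))$.
\end{lemma}

{\em Proof.}
Under $d^\pi$ the on-time jobs of $\pi$ are exactly those of $E(\pi)$, which gives the inequality $\ge$. Conversely, take a scenario $d$ and a schedule $\sigma$. The difference $[C_j(\sigma)\le d_j]-[C_j(\pi)\le d_j]$ is at most $[C_j(\sigma)\le d_j^\pi]-1$ if $j\in E(\pi)$. If $j\notin E(\pi)$, it is positive only when $C_j(\sigma)\le d_j<C_j(\pi)$, so it is at most $[C_j(\sigma)\le d_j^\pi]$. Multiply by $w_j$ and sum over $j$.
\qed

\section{Solution Algorithm for a Fixed Number of Weights}\label{sec:exact}

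We begin with an example showing that the jobs of $E(\pi)$ cannot always be processed first. Take three jobs of weight one with intervals $[1,1]$, $[1,3]$, $[3,3]$. By Lemma \ref{lem:regret}, the order $(1,2,3)$ has maximum regret $0$ and the order $(1,3,2)$ has maximum regret $1$. Algorithm A, as printed in the arXiv version of \cite{drwal}, returns the second order, so its last step needs a correction. We do not use that algorithm. Its conclusion, that the equal-weight case is polynomial, is confirmed below.

Let $\omega_1<\cdots<\omega_k$ be the distinct weights, and put $\omega_0=0$ and $\lambda_\ell=\omega_\ell-\omega_{\ell-1}$. Like the mixed-integer program of \cite{drwal}, our algorithm dualizes the adversary's problem. By \eqref{eq:rank}, a dual solution consists of just $k$ time points, and these can be enumerated.

\medskip
{\bf Algorithm T.}
\begin{enumerate}
\item For each $\mathbf t=(t_1,\ldots,t_k)\in\{0,\ldots,n\}^k$, find a cheapest assignment of jobs to slots, where placing job $j$ in slot $s$ costs
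$$
c_{\mathbf t}(j,s)=\begin{cases}
\sum_{\ell:\,\omega_\ell\le w_j}\lambda_\ell\,[b_j>t_\ell]-w_j, & s\le a_j,\\[2pt]
\sum_{\ell:\,\omega_\ell\le w_j}\lambda_\ell\,[\min\{b_j,s-1\}>t_\ell], & s>a_j.
\end{cases}
$$
\item Return the assignment whose cost plus $\sum_\ell\lambda_\ell t_\ell$ is least.
\end{enumerate}

\begin{theorem}\label{thm:exact}
For instances with $k$ distinct weights, Algorithm T finds a schedule with maximum regret $Z^*$ using $O(n^{k+3})$ arithmetic operations. For $k=1$ it can be implemented in time $O(n\log n)$.
\end{theorem}

{\em Proof.}
Lemma \ref{lem:regret}, \eqref{eq:rank} and \eqref{eq:levels} give
$$
Z(\pi)=\min_{\mathbf t}\Bigl(\sum_{\ell}\lambda_\ell t_\ell+\sum_{j}c_{\mathbf t}(j,C_j(\pi))\Bigr).
$$
Exchanging the minimizations over $\pi$ and $\mathbf t$ proves correctness. Since $k\le n$, there are $(n+1)^k\le 3n^k$ assignment problems, and each is built and solved with $O(n^3)$ operations.

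For $k=1$ we may assume unit weights. Given the single time point $t$, put $d_j^t=a_j$ if $b_j\le t$, and $d_j^t=\max\{a_j,t+1\}$ otherwise. Then $c_t(j,s)=[b_j>t]-[s\le d_j^t]$. The assignment problem is thus the nominal problem for $d^t$, and
$$
Z^*=\min_{0\le t\le n}\bigl(t+|\{j:b_j>t\}|-r(J,d^t)\bigr).
$$
By \eqref{eq:rank}, $r(J,d^t)$ is the smaller of the numbers
\begin{gather*}
\min_{t<s\le n}\bigl(s+|\{j:a_j>s\}|\bigr),\\
|\{j:b_j>t\}|+\min_{0\le s\le t}\bigl(s+|\{j:a_j>s,\ b_j\le t\}|\bigr).
\end{gather*}
The first is a suffix minimum of a fixed array. The second requires a prefix minimum of an array which, as $t$ grows, receives one range increment per job. A segment tree therefore yields all the values in time $O(n\log n)$. For the best $t$, one scan in due-date order solves the nominal problem.
\qed

\section{Approximation Scheme for the General Case}\label{sec:eptas}

The maximum regret can be arbitrarily small compared with the weights, so the weights cannot simply be rounded. We first rewrite the objective so that every rounding error can be charged to a sacrificed job.

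\subsection{Sacrificed Jobs}

A \emph{plan} $e$ consists of a set $X_e\subseteq J$ and a number $e_j\in\{0,\ldots,n-1\}$ for each $j\in X_e$. It defines two due-date vectors $a^e$ and $b^e$ by
$$
(a_j^e,b_j^e)=\begin{cases}(e_j+1,\,e_j), & j\in X_e,\\ (a_j,\,b_j), & j\notin X_e,\end{cases}
$$
and its \emph{cost} is
$$
H(e)=V(b^e)-V(a^e)+w(X_e).
$$
A plan is subject to no feasibility conditions. The numbers $e_j$ need not be distinct, nor lie in the uncertainty intervals. In particular, the union of plans on disjoint sets of jobs is a plan.

\begin{lemma}\label{lem:plan}
\begin{enumerate}[(i)]
\item If $e$ is a plan and $\pi$ is optimal for the nominal problem with due-dates $a^e$, then $Z(\pi)\le H(e)$.
\item There is a plan $e$ with $H(e)\le Z^*$ such that either $X_e=\emptyset$, or $w(X_e\setminus\{j_0\})\le Z^*$ for some $j_0\in X_e$.
\end{enumerate}
\end{lemma}

{\em Proof.}
(i) For every scenario $d$, schedule $\sigma$ and job $j$ we claim that
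$$
[C_j(\sigma)\le d_j]-[C_j(\pi)\le d_j]\le [C_j(\sigma)\le b_j^e]-[C_j(\pi)\le a_j^e]+[j\in X_e].
$$
For $j\notin X_e$ this follows from $a_j\le d_j\le b_j$. For $j\in X_e$ the right side is nonnegative. It is zero only if $C_j(\pi)\le e_j+1\le C_j(\sigma)$, and then the left side is not positive. Summing with the weights $w_j$ proves (i).

(ii) Let $Z(\pi)=Z^*$. Put $X_e=\{j:a_j<C_j\le b_j\}$ and $e_j=C_j-1$. Then $b^e=d^\pi$, and the schedule $\pi$ shows that $V(a^e)\ge w(E(\pi))+w(X_e)$. Hence $H(e)\le Z^*$ by Lemma \ref{lem:regret}.

Suppose that $X_e\ne\emptyset$, and let $j_0$ be its first job in $\pi$. Move every other job of $X_e$ to the slot of the preceding job of $X_e$, and put $j_0$ in the slot left empty. Now all jobs of $E(\pi)\cup (X_e\setminus\{j_0\})$ are on-time under $d^\pi$. Thus $Z^*=V(d^\pi)-w(E(\pi))\ge w(X_e\setminus\{j_0\})$.
\qed

\bigskip

By \eqref{eq:levels} we have $H(e)=\int_0^\infty H_\theta(e)\,\mathrm d\theta$, where
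$$
H_\theta(e)=r(J_\theta,b^e)-r(J_\theta,a^e)+|X_e\cap J_\theta|.
$$

\begin{lemma}\label{lem:onejob}
Let the plan $e'$ arise from $e$ by adding one job $j$. As a function of $\theta>0$, the difference $H_\theta(e')-H_\theta(e)$ is a signed sum of three indicator functions of intervals $(x,y]$ with $0\le x\le y\le w_j$. Moreover, $H(e)\le H(e')+w_j$.
\end{lemma}

{\em Proof.}
Fix $d$ and consider $r(J_\theta,d)-r(J_\theta\setminus\{j\},d)$. This function vanishes for $\theta>w_j$. On $(0,w_j]$ it takes values in $\{0,1\}$, is left-continuous, and is nondecreasing by submodularity of the rank. So it is the indicator of some interval $(x,w_j]$, possibly empty. The term $r(J_\theta\setminus\{j\},d)$ does not depend on $d_j$. Changing $d_j$ therefore changes $r(J_\theta,d)$ by a difference of two such indicators, which is one signed indicator of the stated form.

This accounts for the two rank terms of $H_\theta$. The third term increases by the indicator of $(0,w_j]$. Integrating gives $H(e')-H(e)\ge -2w_j+w_j$.
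\qed

\begin{corollary}\label{cor:two}
A schedule with maximum regret at most $2Z^*$ can be found by solving $O(n^2)$ nominal problems.
\end{corollary}

{\em Proof.}
Deleting all jobs other than $j_0$ from the plan of Lemma \ref{lem:plan}(ii) raises its cost by at most $Z^*$. So it suffices to try all plans with at most one job and apply Lemma \ref{lem:plan}(i) to the cheapest.
\qed

\subsection{Decomposition by Weight}\label{sec:bands}

Fix a plan $e^0$ with at most one job, which will play the role of $j_0$. Let $J'=J\setminus X_{e^0}$. For a plan $e$ with $X_e\subseteq J'$ put
$$
G_\theta(e)=H_\theta(e^0\cup e)-H_\theta(e^0),\qquad G(e)=H(e^0\cup e)-H(e^0).
$$
We split the minimization of $G$ into independent parts, using the shifting technique \cite{hochbaum}.

Let $1/\delta\ge2$ be an integer. For $c\in\mathbb Z$ define
$$
\theta_c=(1+\delta)^c,\qquad \mu_c=\theta_c-\theta_{c-1},\qquad K_c=\{j\in J':\theta_c\le w_j<\theta_{c+1}\}.
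$$
The jobs of $K_c$ are said to have \emph{class} $c$. By telescoping, for every $x\ge0$,
\begin{equation}\label{eq:mass}
(1-\delta)x\le\sum_{c:\,\theta_c\le x}\mu_c\le x.
\end{equation}
Let $g$ be the least integer with $(1+\delta)^g\ge1/\delta$, and let $\kappa=g/\delta$, so that $\kappa=O(\delta^{-2}\log(1/\delta))$. A \emph{shift} $s\in\{0,\ldots,1/\delta-1\}$ partitions $\mathbb Z$ into the \emph{bands}
$$
\{sg+i\kappa,\ldots,sg+(i+1)\kappa-1\},\qquad i\in\mathbb Z.
$$
The $g$ smallest elements of a band form its \emph{buffer}. Each integer lies in a buffer for exactly one shift.

For a fixed shift, a plan is \emph{admissible} if its jobs belong to $J'$ and none has its class in a buffer. It is a \emph{$\B$-plan} if, in addition, the classes of all its jobs lie in the band $\B$. The restriction of $e$ to the jobs with class in $\B$ is denoted by $e|_\B$. Finally, let
$$
G_\B(e)=\sum_{c\in\B}\mu_c\,G_{\theta_c}(e).
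$$

\begin{lemma}\label{lem:split}
Every admissible plan $e$ satisfies
$$
\Bigl|G(e)-\sum_\B G_\B(e|_\B)\Bigr|\le6\delta\,w(X_e).
$$
\end{lemma}

{\em Proof.}
Add the jobs of $e$ to $e^0$ one at a time. By Lemma \ref{lem:onejob}, $G_\theta(e)$ is a signed sum of indicators, three for each $j\in X_e$, of intervals $(x,y]\subseteq(0,w_j]$. By \eqref{eq:mass}, the length of such an interval differs from $\sum_{c:\,x<\theta_c\le y}\mu_c$ by at most $\delta w_j$. Hence $G(e)$ differs from $\sum_{c\in\mathbb Z}\mu_cG_{\theta_c}(e)$ by at most $3\delta\,w(X_e)$.

Now, for each band $\B$ and each $c\in\B$, replace $e$ by $e|_\B$ in the term with index $c$. The deleted jobs of lower bands have weight below $\theta_c$, so they have no effect on $G_{\theta_c}$. Each deleted job of a higher band changes $G_{\theta_c}$ by at most $3$. A job $j\in X_e$ is thus responsible only for errors at indices $c$ below its own band. Its class is not in a buffer, so these indices satisfy $\theta_c\le(1+\delta)^{-g}w_j\le\delta w_j$. By \eqref{eq:mass}, the total error caused by $j$ is at most $3\delta w_j$.
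\qed

\subsection{Solution for a Single Band}

Fix $e^0$, a shift and a band $\B$. For $\ell\in\B$ let
$$
\varphi_\ell^+(t)=t+|\{j\in J_{\theta_\ell}:b_j^{e^0}>t\}|,\qquad
\varphi_\ell^-(t)=t+|\{j\in J_{\theta_\ell}:a_j^{e^0}>t\}|.
$$
In this subsection $t$ ranges over $\{0,\ldots,n\}$. By \eqref{eq:rank}, every $\B$-plan $e$ satisfies
\begin{equation}\label{eq:G}
G_{\theta_\ell}(e)=r_\ell^+(e)-r_\ell^-(e)+|X_e\cap J_{\theta_\ell}|+\text{a term independent of $e$},
\end{equation}
where
\begin{align*}
r_\ell^+(e)&=\min_t\Bigl(\varphi_\ell^+(t)+\sum_{j\in X_e\cap J_{\theta_\ell}}\bigl([b_j\le t]-[e_j\le t]\bigr)\Bigr),\\
r_\ell^-(e)&=\min_t\Bigl(\varphi_\ell^-(t)+\sum_{j\in X_e\cap J_{\theta_\ell}}\bigl([a_j\le t]-[e_j\le t-1]\bigr)\Bigr).
\end{align*}
These expressions depend only on three multisets for each class: the values $a_j$, the values $b_j$, and the values $e_j$ of the jobs in the plan. We describe each multiset by a few quantiles, as in linear grouping for bin packing \cite{vega}.

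A \emph{profile} consists of integers $q_c\ge1$ and $n_c\ge0$ for $c\in\B$, with $n_c=0$ in the buffer, and of numbers
$$
\alpha_{ci},\beta_{ci}\in\{0,\ldots,n\},\qquad \eta_{ci}\in\{0,\ldots,n-1\}\qquad(c\in\B,\ 1\le i\le n_c).
$$
Each of these numbers stands for $q_c$ jobs. The profile is \emph{valid} if, for all $c\in\B$ and $1\le i'\le i\le n_c$,
\begin{equation}\label{eq:valid}
|\{j\in K_c:\ a_j\le\alpha_{ci},\ b_j\ge\beta_{ci'}\}|\ge q_c(i-i'+1).
\end{equation}
For $\xi\in\{\alpha,\beta,\eta\}$ let $N_\ell(\xi,t)=\sum_{c\in\B,\,c\ge\ell}q_c\,|\{i:\xi_{ci}\le t\}|$, and define
\begin{align}
u_\ell^+&=\min_t\bigl(\varphi_\ell^+(t)+N_\ell(\beta,t)-N_\ell(\eta,t)\bigr),\label{eq:uplus}\\
u_\ell^-&=\min_t\bigl(\varphi_\ell^-(t)+N_\ell(\alpha,t)-N_\ell(\eta,t-1)\bigr).\label{eq:uminus}
\end{align}

\begin{lemma}\label{lem:realize}
From a valid profile one can compute in polynomial time a $\B$-plan $e$ such that $|X_e\cap K_c|=q_cn_c$, $r_\ell^+(e)\le u_\ell^+$ and $r_\ell^-(e)\ge u_\ell^-$ for all $c,\ell\in\B$.
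\end{lemma}

{\em Proof.}
For each class $c$ with $n_c>0$, build a network with three layers of nodes. The first layer has a node of capacity $q_c$ for each $\alpha_{ci}$, the second a node of capacity $1$ for each job of $K_c$, and the third a node of capacity $q_c$ for each $\beta_{ci}$. Uncapacitated arcs lead from $\alpha_{ci}$ to $j$ if $a_j\le\alpha_{ci}$, and from $j$ to $\beta_{ci}$ if $b_j\ge\beta_{ci}$.

Consider a set of nodes meeting every path from the first layer to the third. We claim that its capacity is at least $q_cn_c$. This is clear if it contains the whole first or third layer. Otherwise, let $i$ be the largest index missing from it in the first layer, and $i'$ the smallest index missing from it in the third. These two layers contribute at least $q_c(n_c-i+i'-1)$, which suffices if $i'>i$. If $i'\le i$, the set also contains all jobs counted in \eqref{eq:valid}, and the claim follows again.

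Hence there is an integral flow of value $q_cn_c$. It selects $q_cn_c$ distinct jobs, and exactly $q_c$ of them are attached to each node of the outer layers. Put these jobs in $X_e$, divide them arbitrarily into $n_c$ groups of size $q_c$, and set $e_j=\eta_{ci}$ in the $i$th group.

Among the jobs of $X_e\cap J_{\theta_\ell}$, at least $N_\ell(\alpha,t)$ have $a_j\le t$, at most $N_\ell(\beta,t)$ have $b_j\le t$, and exactly $N_\ell(\eta,t)$ have $e_j\le t$. Both inequalities follow.
\qed

\bigskip

Enumerating the quantiles would put a function of $\delta$ in the exponent of $n$. We enumerate only their relative order. What remains is a system of max-closed constraints in the sense of Jeavons and Cooper \cite{jeavons}.

\begin{lemma}\label{lem:search}
Let the integers $q_c\le n$ and $n_c\le2/\delta$, and rational targets $U_\ell^+,U_\ell^-$, be given for $c,\ell\in\B$. In time $(\kappa/\delta)^{O(\kappa/\delta)}n^{O(1)}$ one can find a valid profile with these $q_c,n_c$ satisfying $u_\ell^+\le U_\ell^+$ and $u_\ell^-\ge U_\ell^-$ for all $\ell\in\B$, or decide that none exists.
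\end{lemma}

{\em Proof.}
Take as unknowns the numbers $\alpha_{ci},\beta_{ci},\eta_{ci}$, the numbers $\eta'_{ci}=\eta_{ci}+1$, and for each $\ell$ a point $t_\ell\in\{0,\ldots,n\}$ at which the expression in \eqref{eq:uplus} is at most $U_\ell^+$. Add two unknowns fixed to $0$ and $n+1$. There are $\nu=O(\kappa/\delta)$ unknowns. We try all their orderings with ties, of which there are at most $\nu^\nu$. For a fixed ordering the requirements are as follows.
\begin{enumerate}[(a)]
\item The ordering and the definition of $\eta'$ give constraints of the forms $x<y$, $x=y$ and $y=x+1$.
\item The ordering determines $N_\ell(\beta,t_\ell)$ and $N_\ell(\eta,t_\ell)$, so the condition on $t_\ell$ only restricts its domain.
\item Each inequality \eqref{eq:valid} involves two unknowns, and it remains true when $\alpha_{ci}$ increases.
\item For consecutive unknowns $x<y$, the ordering determines the value of $N_\ell(\alpha,t)-N_\ell(\eta,t-1)$, which is constant for $x\le t<y$. These ranges cover $\{0,\ldots,n\}$. So $u_\ell^-\ge U_\ell^-$ says, for each such pair, that $\varphi_\ell^-(t)$ is at least a known constant whenever $x\le t<y$. This remains true when $x$ increases.
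\end{enumerate}
Each binary constraint above is closed under the coordinatewise maximum of two satisfying pairs. This is clear for (a). For (c) and (d), one distinguished unknown may be increased freely, so we take the pair in which the other unknown is larger and increase the distinguished one.

Now repeatedly delete from the domain of an unknown any value that has no partner in the current domain of the other unknown of some constraint. No value used by a solution is deleted, and the process takes time polynomial in $\nu$ and $n$. If a domain becomes empty, there is no solution. Otherwise, give each unknown its largest remaining value. If $\bar x,\bar y$ are these values for the two unknowns of a constraint, then it is satisfied by some pairs $(\bar x,y)$ and $(x,\bar y)$ with $y\le\bar y$ and $x\le\bar x$, and hence by $(\bar x,\bar y)$.
\qed

\begin{lemma}\label{lem:list}
In time $(\kappa/\delta)^{O(\kappa/\delta)}n^{O(1)}$ one can compute a list of $\B$-plans which, for every $\B$-plan $\bar e$, contains a plan $e$ with
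$$
G_\B(e)\le G_\B(\bar e)+9\delta\,w(X_{\bar e})\qquad\text{and}\qquad w(X_e)\le2\,w(X_{\bar e}).
$$
\end{lemma}

{\em Proof.}
Enumerate all choices of powers of two $q_c\le n$ and integers $0\le n_c\le2/\delta$ for $c\in\B$, with $n_c=0$ in the buffer. Put $S_\ell=\sum_{c\in\B,\,c\ge\ell}q_cn_c$, and enumerate all choices of targets
$$
U_\ell^\pm\in\bigl\{\min_t\varphi_\ell^\pm(t)+i\delta S_\ell:\ i\in\mathbb Z,\ |i|\le1/\delta\bigr\},\qquad\ell\in\B.
$$
For each choice apply Lemma \ref{lem:search}. If a profile is found, add the plan given by Lemma \ref{lem:realize} to the list. There are at most $(1+\log_2n)^\kappa(2/\delta+1)^{3\kappa}$ choices. The inequality $x^\kappa\le\kappa!\exp(x)$ gives $(1+\log_2n)^\kappa\le3\,\kappa!\,n^2$, so the running time is as stated.

Let $\bar e$ be a $\B$-plan. Put $m_c=|X_{\bar e}\cap K_c|$ and $M_\ell=|X_{\bar e}\cap J_{\theta_\ell}|=\sum_{c\ge\ell}m_c$. Let $q_c$ be the largest power of two not exceeding $\max\{1,\delta m_c\}$, and let $n_c=\lfloor m_c/q_c\rfloor$. Then $n_c\le2/\delta$ and $q_c-1\le\delta m_c$. Delete at most $q_c-1$ jobs of each class $c$ to obtain a plan $e'$ with $q_cn_c$ jobs of that class. By Lemma \ref{lem:onejob},
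\begin{equation}\label{eq:trim}
G_{\theta_\ell}(e')\le G_{\theta_\ell}(\bar e)+3\delta M_\ell.
\end{equation}

For the jobs of $X_{e'}\cap K_c$, sort the values $a_j$, the values $b_j$ and the values $e'_j$ separately in nondecreasing order. Cut each sequence into $n_c$ consecutive groups of size $q_c$. Let $\alpha_{ci}$ and $\eta_{ci}$ be the largest values in the $i$th groups of the first and third sequence, and $\beta_{ci}$ the smallest value in the $i$th group of the second. At least $iq_c$ of these jobs have $a_j\le\alpha_{ci}$, and at most $(i'-1)q_c$ have $b_j<\beta_{ci'}$. So this profile is valid.

Replacing each group by $q_c$ copies of its representative changes the number of values not exceeding any given $t$ by at most $q_c-1$. Each of \eqref{eq:uplus} and \eqref{eq:uminus} uses two of the sequences, so this profile satisfies
$$
|u_\ell^\pm-r_\ell^\pm(e')|\le2\delta M_\ell.
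$$
Also $|u_\ell^\pm-\min_t\varphi_\ell^\pm(t)|\le S_\ell\le M_\ell$. Hence one of the enumerated choices of targets satisfies, for all $\ell\in\B$,
$$
u_\ell^+\le U_\ell^+\le u_\ell^++\delta M_\ell,\qquad u_\ell^--\delta M_\ell\le U_\ell^-\le u_\ell^-.
$$
For this choice some profile is found, and the resulting plan $e$ has
$$
r_\ell^+(e)-r_\ell^-(e)\le U_\ell^+-U_\ell^-\le r_\ell^+(e')-r_\ell^-(e')+6\delta M_\ell.
$$
The plans $e$ and $e'$ have equally many jobs in every class. Therefore $w(X_e)\le(1+\delta)w(X_{\bar e})$, and \eqref{eq:G} and \eqref{eq:trim} give $G_{\theta_\ell}(e)\le G_{\theta_\ell}(\bar e)+9\delta M_\ell$. Finally, $\sum_{\ell\in\B}\mu_\ell M_\ell\le w(X_{\bar e})$ by \eqref{eq:mass}.
\qed

\subsection{The Algorithm}

{\bf Algorithm S.}
\begin{enumerate}
\item Set $\delta=1/\lceil28/\eps\rceil$.
\item For every plan $e^0$ with at most one job, and every shift:
\begin{enumerate}
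\item for each band $\B$ containing the class of some job, compute the list of Lemma \ref{lem:list} and select from it a plan $e_\B$ minimizing $G_\B(e_\B)+6\delta\,w(X_{e_\B})$;
\item record the union of $e^0$ and all the selected plans.
\end{enumerate}
\item Let $\hat e$ be a recorded plan of least cost $H$. Return an optimal schedule for the nominal problem with due-dates $a^{\hat e}$.
\end{enumerate}

\begin{theorem}\label{thm:eptas}
For every $\eps\in(0,1/2]$ and every instance $I$ of \textsc{i-$d_i$ mmr} $1|p_i=1|\sum w_iU_i$, Algorithm S returns a schedule $\pi$ with $Z(\pi)\le(1+\eps)Z^*$. It runs in time $2^{O(\eps^{-3}\log^2(1/\eps))}|I|^{O(1)}$, where $|I|$ is the length of the binary encoding of $I$.
\end{theorem}

{\em Proof.}
Write the plan of Lemma \ref{lem:plan}(ii) as a disjoint union $e^0\cup e^*$, where $e^0$ has at most one job and $w(X_{e^*})\le Z^*$. Then $H(e^0)+G(e^*)\le Z^*$. For some shift, the jobs of $e^*$ with class in a buffer have total weight at most $\delta Z^*$. Deleting them leaves an admissible plan $\bar e$, and $G(\bar e)\le G(e^*)+\delta Z^*$ by Lemma \ref{lem:onejob}.

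Let $e$ be the union of the plans $e_\B$ selected for this $e^0$ and this shift. Apply Lemma \ref{lem:split} to $e$, then Lemma \ref{lem:list} to each $\bar e|_\B$, and then Lemma \ref{lem:split} to $\bar e$:
\begin{align*}
G(e)&\le\sum_\B\bigl(G_\B(e_\B)+6\delta\,w(X_{e_\B})\bigr)\\
&\le\sum_\B G_\B(\bar e|_\B)+21\delta\,w(X_{\bar e})\\
&\le G(\bar e)+27\delta\,w(X_{\bar e})\ \le\ G(e^*)+28\delta Z^*.
\end{align*}
Thus $H(\hat e)\le H(e^0)+G(e)\le(1+\eps)Z^*$, and Lemma \ref{lem:plan}(i) gives the guarantee.

There are $n^2+1$ plans $e^0$ and $1/\delta$ shifts, and at most $n$ bands are processed for each pair. Every index $c$ that is used satisfies $|c|=O(\kappa+\delta^{-1}\log w(J))$, so all numbers have length polynomial in $1/\delta$ and $|I|$. Since $\kappa/\delta=O(\eps^{-3}\log(1/\eps))$, the time bound follows from Lemma \ref{lem:list}.
\qed

\section{Complexity of the General Case}\label{sec:hard}

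We reduce from the binary constraint satisfaction problem 2-CSP. An instance has variables over $\{0,\ldots,s-1\}$ and $m\ge1$ constraints, each listing the allowed pairs of values for two distinct variables. We assume that every variable occurs in a constraint. The problem is NP-hard for $s=3$, since it contains 3-coloring, and W[1]-hard with respect to $m$, since it contains the clique problem. Marx \cite{marx} proved that, unless ETH fails, it cannot be solved in time $f(m)s^{o(m/\log m)}$ for any computable $f$; see also \cite[Theorem 1.4]{karthik}.

We first encode the constraints as equations in small integers, a device familiar from parameterized reductions such as \cite{jansen}. Put $D=s^2$. If the $i$th constraint is on the variables $y,y'$, introduce a variable $z_i$ whose domain consists of the numbers $D-s\xi-\xi'$ for the allowed pairs $(\xi,\xi')$. Replace the constraint by $sy+y'+z_i=D$. By uniqueness of base-$s$ representations, we get an equivalent system
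\begin{equation}\label{eq:system}
\sum_vA_{iv}x_v=D\quad(i=1,\ldots,m),\qquad x_v\in\mathcal D_v\subseteq\{0,\ldots,D\}.
\end{equation}
It has $N\le3m$ variables and $3m$ nonzero coefficients, all positive integers. With $A_v=\sum_iA_{iv}$, we have $A_v\ge1$, and $A_vx\le mD$ for all $x\in\mathcal D_v$. We index the variables by $v=m+2,\ldots,K$, where $K=m+1+N$.

\subsection{Construction of the Instance}

Each equation and each variable gets a block of slots. In a good schedule the player sacrifices exactly $2D$ jobs for every equation. The block of a variable rewards choices that agree with one value from its domain. Define
$$
\Gamma=mD+1,\qquad R=2\Gamma,\qquad L=2R\sum_vA_v,\qquad\Delta=N+1+(m+1)L.
$$

Let $T_h=hRL$ for $0\le h\le K$. For $h\ge1$, \emph{block} $h$ consists of the slots $T_{h-1}+1,\ldots,T_h$. Block $m+1$ only separates the equations from the variables. Put $T'_h=T_h-2D+1$ for $1\le h\le m$, and $T'_h=T_h$ for all other $h$. The \emph{window} of equation $i$ is the set
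$$
W_i=\{T'_i+1,\ldots,T_i+1\}
$$
of $2D$ slots. The slots $T_{i-1}+2,\ldots,T'_i$ that precede it belong to no window, and there are $RL-2D\ge L$ of them.

The \emph{price} of block $h$ is $P_h=K+1-h$ for $h>m$, and $P_h=P_{h+1}+\Delta$ for $h\le m$. For $x\in\{0,\ldots,R\}$, let $\gamma_v(x)=\Gamma-A_vx$ if $x\in\mathcal D_v$, and $\gamma_v(x)=0$ otherwise. Note that $0\le\gamma_v(x)\le\Gamma$. There are three kinds of jobs.
\begin{enumerate}[(i)]
\item \emph{Fillers.} For each block $h$ there are $2T_K$ jobs with weight $P_h$ and interval $[T'_h,T_h]$.
\item \emph{Choice jobs.} For each equation $i$, variable $v$ and $\rho\in\{0,\ldots,R-1\}$ there are $2A_{iv}$ jobs of \emph{type} $(i,v,\rho)$. Their interval is $[T'_i,\,T_v-\rho L]$ and their weight is $P_i-P_v+\Delta-iL$, which exceeds $P_i$. The set $\mathcal C$ of choice jobs has exactly $L$ elements.
\item \emph{Bonus jobs.} For each variable $v$ there are jobs of weight $P_v+1$ whose intervals are single points $T_v-xL$, $0\le x<R$. Their multiplicities are such that, for $x=0,\ldots,R$, the number of them due by time $T_v-xL$ is
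\begin{equation}\label{eq:bonus}
(R-x)(L-2A_v)+\gamma_v(x).
\end{equation}
\end{enumerate}
The bonus jobs are well defined, because \eqref{eq:bonus} vanishes at $x=R$ and is nonincreasing in $x$, as $L-2A_v\ge\Gamma$. Moreover, \eqref{eq:bonus} is at most $(R-x)L$, since $R-x\ge\Gamma$ for $x\in\mathcal D_v$. So all bonus jobs of $v$ can be processed on-time within block $v$. Let $\Lambda$ be the total number of bonus jobs.

The number of jobs and all numerical data are polynomial in $m$ and $s$. Since $P_v+1=P_{v-1}$, the number of distinct weights is at most $K+3m\le7m+1$.

\subsection{Analysis of the Reduction}

Define two nonincreasing functions of the slot $t$ by
$$
p(t)=P_h\ \text{ for }T_{h-1}<t\le T_h,\qquad p'(t)=P_h\ \text{ for }T'_{h-1}<t\le T'_h,
$$
and $p(t)=p'(t)=0$ for $t>T_K$. They give the value of a slot to the adversary and to the player, respectively.

For a schedule $\pi$ and a variable $v$, let $n_v(t)$ be the number of choice and bonus jobs with $T_{v-1}<d_j^\pi\le t$. The \emph{overload} of block $v$ is
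$$
o_v(\pi)=\max_{T_{v-1}\le t\le T_v}\bigl(n_v(t)-(t-T_{v-1})\bigr).
$$
The bonus jobs alone cause no overload, so
\begin{equation}\label{eq:overload}
\sum_vo_v(\pi)\le|\mathcal C|=L.
\end{equation}

\begin{lemma}\label{lem:adversary}
Every schedule $\pi$ satisfies
$$
V(d^\pi)=\sum_tp(t)+\sum_{j\in\mathcal C}\bigl(w_j-p(d_j^\pi)\bigr)+\Lambda-\sum_vo_v(\pi).
$$
\end{lemma}

{\em Proof.}
We first fill each block $h$ with on-time jobs whose due-dates $d_j^\pi$ lie in that block. All such choice jobs fit. Those with $d_j^\pi<b_j$ have pairwise distinct due-dates $C_j(\pi)-1$, and we place them exactly there. The others have $d_j^\pi=b_j\ge T_{h-1}+L$, and there is room for them among the first $L$ slots of the block because $|\mathcal C|=L$.

In the block of a variable $v$, extend these choice jobs by bonus jobs to a basis of the scheduling matroid on the choice and bonus jobs of that block. By \eqref{eq:rank}, with time measured from $T_{v-1}$, exactly $o_v(\pi)$ bonus jobs are left out.

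All remaining slots of each block $h$ receive its fillers. This is possible because at least $T_K$ of them are processed after time $T_K$ in $\pi$, and so have $d_j^\pi=T_h$. The weight obtained equals the right side of the formula.

For the opposite inequality, let $\tilde p$ be any nonnegative nonincreasing function. A job that is on-time in slot $t$ has $w_j\le\tilde p(t)+(w_j-\tilde p(d_j^\pi))_+$. Hence
$$
V(d^\pi)\le\sum_t\tilde p(t)+\sum_{j\in J}\bigl(w_j-\tilde p(d_j^\pi)\bigr)_+.
$$
Let $t_v$ attain $o_v(\pi)$. Obtain $\tilde p$ from $p$ by adding $1$ on the slots $T_{v-1}<t\le t_v$, for every variable $v$. It is nonincreasing because $P_v+1=P_{v-1}$. Fillers contribute nothing to the last sum. A choice job of equation $i$ has $d_j^\pi\ge T'_i$, so $\tilde p(d_j^\pi)\le P_i<w_j$. A bonus job also has $\tilde p(d_j^\pi)\le w_j$. The upper bound therefore equals
$$
\sum_tp(t)+\sum_{j\in\mathcal C}\bigl(w_j-p(d_j^\pi)\bigr)+\Lambda+\sum_v\bigl(t_v-T_{v-1}-n_v(t_v)\bigr),
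$$
as required.
\qed

\bigskip

Call $Y\subseteq\mathcal C$ a \emph{selection} if it contains exactly $2D$ jobs of each equation. A schedule $\pi$ is \emph{regular}, with selection $Y$, if the jobs of $Y$ fill the windows of their own equations and $\mathcal C\setminus Y\subseteq E(\pi)$. Writing $i(j)$ and $v(j)$ for the equation and the variable of a choice job $j$, put
$$
Z_0=\sum_t\bigl(p(t)-p'(t)\bigr)+\sum_{j\in\mathcal C}\bigl(P_{i(j)}-P_{v(j)}\bigr)-DLm(m+1).
$$

\begin{lemma}\label{lem:regular}
If $\pi$ is not regular, then $Z(\pi)\ge Z_0$. If $\pi$ is regular, then $Z(\pi)\ge Z_0-\sum_vo_v(\pi)$. For every selection, some regular schedule with that selection attains equality.
\end{lemma}

{\em Proof.}
A filler of $E(\pi)$ in slot $t$ has weight at most $p'(t)$, and a bonus job of $E(\pi)$ in slot $t$ has weight at most $p'(t)+1$. Hence
\begin{equation}\label{eq:player}
w(E(\pi))\le\sum_tp'(t)+\Lambda+\sum_{j\in\mathcal C}\bigl(w_j[j\in E(\pi)]-p'(C_j)\bigr).
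\end{equation}
For a choice job $j$ of type $(i,v,\rho)$ put
$$
c_j=p'(C_j)-p(d_j^\pi)+w_j[j\notin E(\pi)]-(P_i-P_v).
$$
Lemmas \ref{lem:regret} and \ref{lem:adversary} together with \eqref{eq:player} give
\begin{equation}\label{eq:lower}
Z(\pi)\ge Z_0+\Bigl(\sum_{j\in\mathcal C}c_j+DLm(m+1)\Bigr)-\sum_vo_v(\pi),
\end{equation}
with equality whenever \eqref{eq:player} is tight.

If $j\in E(\pi)$, then $c_j=p'(C_j)-P_i\ge0$. If $j\notin E(\pi)$, then $C_j>T'_i$ and $c_j=\Delta-iL-(p(d_j^\pi)-p'(C_j))$, and there are three cases.
\begin{enumerate}[(i)]
\item The slot $C_j$ lies in a window $W_h$. Then $h\ge i$, $p(d_j^\pi)=P_h$ and $p'(C_j)=P_{h+1}$. So $c_j=-iL\ge-hL$.
\item The slot $C_j$ lies in no window and $C_j\le T_m+1$. Then $T_{h-1}+2\le C_j\le T'_h$ for some $h\le m$, and $p(d_j^\pi)=p'(C_j)=P_h$. So $c_j\ge L$.
\item We have $C_j>T_m+1$. Then $p(d_j^\pi)\le P_{m+1}=N+1$, so again $c_j\ge L$.
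\end{enumerate}
A slot of $W_h$ therefore contributes $-hL$ to $\sum_jc_j$ if it holds a choice job of equation $h$, and at least $-hL+L$ otherwise. A slot outside the windows contributes at least $0$, and at least $L$ if it holds a choice job not in $E(\pi)$. Since $\sum_{h=1}^m2D\cdot hL=DLm(m+1)$, the bracket in \eqref{eq:lower} is nonnegative, and it is at least $L$ unless $\pi$ is regular. With \eqref{eq:overload}, this proves both bounds.

Given a selection, put its jobs in their windows. Put the other choice jobs of equation $i$ in slots among $T_{i-1}+2,\ldots,T'_i$, and process the bonus jobs on-time in their own blocks. Give each remaining slot $t$ with $T'_{h-1}<t\le T'_h$ to a filler of block $h$, and process the unused fillers after time $T_K$. Then \eqref{eq:player} is tight and the bracket in \eqref{eq:lower} is zero.
\qed

\begin{lemma}\label{lem:equiv}
System \eqref{eq:system} has a solution if and only if $Z^*\le Z_0-(N\Gamma-mD)$.
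\end{lemma}

{\em Proof.}
Let $\pi$ be regular with selection $Y$. Let $y_v(x)$ count the jobs of $Y$ whose type is $(i,v,\rho)$ for some $i$ and some $\rho\ge x$. The jobs of $Y$ have $d_j^\pi\le T_m$, and the other choice jobs have $d_j^\pi=b_j$. So all due-dates counted by $n_v$ have the form $T_v-xL$, and by \eqref{eq:bonus},
$$
n_v(T_v-xL)=2A_v(R-x)-y_v(x)+(R-x)(L-2A_v)+\gamma_v(x).
$$
Consequently $o_v(\pi)=\max_{0\le x\le R}(\gamma_v(x)-y_v(x))$. Note that $N\Gamma-mD=(N-1)\Gamma+1>0$. By Lemma \ref{lem:regular}, the inequality for $Z^*$ thus holds if and only if there are a selection $Y$ and numbers $x_v\in\{0,\ldots,R\}$ with
\begin{equation}\label{eq:target}
\sum_v\bigl(\gamma_v(x_v)-y_v(x_v)\bigr)\ge N\Gamma-mD.
\end{equation}

If $x$ solves \eqref{eq:system}, let $Y$ consist of all jobs of types $(i,v,\rho)$ with $\rho<x_v$. It has $2\sum_vA_{iv}x_v=2D$ jobs of each equation $i$, and $y_v(x_v)=0$ for all $v$. The left side of \eqref{eq:target} equals $N\Gamma-\sum_vA_vx_v=N\Gamma-mD$.

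Conversely, assume \eqref{eq:target}. Every $x_v$ lies in $\mathcal D_v$, since otherwise the left side would be at most $(N-1)\Gamma$. Put $D_i=\sum_vA_{iv}x_v$. Only $2D_i$ jobs of equation $i$ have a type $(i,v,\rho)$ with $\rho<x_v$, so $\sum_vy_v(x_v)\ge\sum_i2(D-D_i)_+$. The left side of \eqref{eq:target} is therefore at most
$$
N\Gamma-\sum_i\bigl(D_i+2(D-D_i)_+\bigr)=N\Gamma-mD-\sum_i|D-D_i|.
$$
Hence $D_i=D$ for every $i$.
\qed

\begin{theorem}\label{thm:hard}
The problem \textsc{i-$d_i$ mmr} $1|p_i=1|\sum w_iU_i$ is strongly NP-hard, and it has no fully polynomial time approximation scheme unless P=NP. It is W[1]-hard with respect to the number $k$ of distinct weights. Unless ETH fails, it cannot be solved in time $f(k)n^{o(k/\log k)}$ for any computable $f$, even when the weights are polynomially bounded in $n$.
\end{theorem}

{\em Proof.}
By Lemma \ref{lem:equiv}, the construction is a polynomial time reduction from 2-CSP to deciding whether $Z^*$ is at most a given number. An optimal schedule answers this question by Lemma \ref{lem:regret}. Since $m,N,L\le n$, the weights are polynomially bounded in $n$. Also $n$ is polynomial in $m$ and $s$, and $k\le7m+1$. The three lower bounds for 2-CSP quoted above therefore carry over.

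Finally, $Z(\pi)$ is always an integer between $0$ and $w(J)$. A fully polynomial scheme run with $\eps=1/(w(J)+1)$ would solve the constructed instances exactly in polynomial time.
\qed

\section{Conclusions}\label{sec:concl}

For unit-time jobs on one machine with interval due-dates, minimizing the maximum regret of the weighted number of late jobs is strongly NP-hard, yet it admits an efficient polynomial time approximation scheme. It is polynomial for every fixed number $k$ of distinct weights, and under ETH the exponent of our algorithm is optimal up to a factor $O(\log k)$.

The dependence of Algorithm S on $\eps$ makes it a theoretical result. For computation, the 2-approximation of Corollary \ref{cor:two} needs only the greedy algorithm, and it could supply a starting solution for the mixed-integer program of \cite{drwal}. We have not tested it experimentally. We leave open the best dependence on $\eps$, the logarithmic gap in the exponent, and the approximability of the problem with release dates.

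\end{document}
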